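# Necessary and sufficient Wasserstein radii for the distributionally robust core under arbitrary sample sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic coalitional games in which each coalition builds a Wasserstein ball from its part of a pool of samples. Pantazis, Franci, Grammatico and Margellos gave radii for which the resulting distributionally robust (DR) core lies in the expected value core with high confidence when coalitions sample independently. They left a sharp treatment of shared samples open. Under the same light-tail assumption, and for value functions that are merely integrable, we determine up to a constant factor all radii for which this inclusion is guaranteed. Sample sizes, radii and overlaps between samples are arbitrary, and the factor depends only on the two tail parameters. For $N$ agents, $K\ge N$ samples per coalition and fixed confidence, independent samples require a radius of order $\sqrt{N/K}$. With one common sample in dimension $p$, the order is $K^{-1/2}$ for $p=1$, $\sqrt{\ln N/K}$ for $p=2$, and $N^{1/2-1/p}/\sqrt K$ for $p\ge3$. For agent-level sampling we find the optimal radius for every coalition size.

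## I. Introduction

Coalitional games describe how self-interested agents can divide the gains of cooperation [2]. An allocation is stable, or in the *core*, if no coalition can earn more on its own. Games with random coalitional values go back to [3], [4], and recent work assumes that the randomness is known only through data. The work in [5] certifies stability against a new realization of the uncertainty when agents hold private samples, while [6] learns a point in the expected core of a strictly convex game.

Our starting point is the DR core of Pantazis, Franci, Grammatico and Margellos [1]. Each coalition $S$ claims its largest expected value over a Wasserstein ball of radius $\epsilon_S$ around the empirical distribution of $K_S$ samples in $\mathbb R^p$. Building on [7], [8], their main result [1, Theorem 2] shows that, for independent samples, the DR core lies in the expected value core with probability at least

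$$\prod_S(1-\beta_S),\qquad \beta_S=c\exp\big(-qK_S\epsilon_S^{\max\{p,2\}}\big)\quad(\epsilon_S\le1,\ p\ne2).\tag{1}$$

When coalitions pool the samples of their members, [1, Section III-C] uses Bonferroni's inequality and asks for a guarantee that accounts for the sharing.

In DR optimization, the exponent $p$ is known to be avoidable. Gao [9] obtains radii of order $K^{-1/2}$, up to logarithms, under transportation inequalities and regularity of the loss. Bounds without a remainder term are proved in [10] and, more generally, by Le and Malick [11]. The latter assume a compact sample space and continuous, nondegenerate losses, and their constants depend on the losses and the distribution. These are sufficient conditions for a single sample. Extending them to the exponentially many samples of a coalitional game by a union bound ignores the overlaps.

We give a criterion that is both sufficient (Section III) and necessary (Section IV), up to a constant factor in the radii, for every way of sharing samples. We then evaluate it for the three sampling schemes of [1], which answers the question on agent-level sampling (Section V).

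## II. Stochastic coalitional games with shared samples

### A. Expected value core

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $\mathcal S$ be the family of the $2^N-2$ nonempty proper coalitions. Fix a norm $\|\cdot\|$ on $\mathbb R^p$ and numbers $a,A>1$. A *game* consists of a distribution $\mathbb P$ on a Borel set $\Xi\subseteq\mathbb R^p$, a number $u_{\mathcal N}$, and $\mathbb P$-integrable Borel functions $u_S:\Xi\to\mathbb R$, $S\in\mathcal S$. As in [1], all games satisfy the following condition.

**Assumption 1** *(Light tails).* $\mathbb E_{\mathbb P}[\exp(\|\xi\|^a)]\le A$.

Write $\mathbb Pf=\int f\,d\mathbb P$ and $x(S)=\sum_{i\in S}x_i$. The *expected value core* is

$$C_{\rm E}=\{x\in\mathbb R^N: x(\mathcal N)=u_{\mathcal N},\ x(S)\ge\mathbb Pu_S\ \ \forall S\in\mathcal S\}.$$

### B. Sharing patterns and valid radii

**Definition 1** *(Sharing pattern).* Let $\xi_1,\dots,\xi_J$ be independent samples from $\mathbb P$. A sharing pattern is a deterministic family of nonempty sets $I_S\subseteq\{1,\dots,J\}$, $S\in\mathcal S$. We put $K_S=|I_S|$ and $\hat{\mathbb P}_S=K_S^{-1}\sum_{j\in I_S}\delta_{\xi_j}$.

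Let $d_W$ be the 1-Wasserstein distance for $\|\cdot\|$. Given radii $\epsilon_S>0$, the DR value of $S$ is

$$\hat u_S=\sup\{\mathbb Qu_S: d_W(\mathbb Q,\hat{\mathbb P}_S)\le\epsilon_S\},$$

where $\mathbb Q$ ranges over distributions on $\Xi$ for which the integral is defined. The *DR core* $C_{\rm DR}$ is obtained from $C_{\rm E}$ by replacing $\mathbb Pu_S$ with $\hat u_S$.

**Definition 2** *(Valid radii).* Fix a sharing pattern and $\beta\in(0,1/10]$. The radii $(\epsilon_S)$ are *$\beta$-valid* if, for every game, $C_{\rm DR}\subseteq C_{\rm E}$ on an event of probability at least $1-\beta$.

Throughout, $L=\ln(1/\beta)>2$. From now on $c,C$ denote positive constants that depend only on $a$ and $A$ and may change between occurrences. In particular, they do not depend on $p$, the norm, $N$ or the pattern. We write $\asymp$ for equality up to such constants, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|_1,|\cdot|_2$ for the usual vector norms.

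## III. Finite-sample guarantees for arbitrary sharing patterns

### A. The criterion

For $x\ge0$ and $n\ge1$ define

$$\rho(x)=\begin{cases}x^{1/2},&x\le1,\\ x^{1/a},&x>1,\end{cases}\qquad \psi_p(n)=\begin{cases}1,&p=1,\\ \sqrt{\ln(en)},&p=2,\\ n^{1/2-1/p},&p\ge3.\end{cases}$$

Both functions are nondecreasing, $\rho$ is subadditive, and for $\lambda\ge1$

$$\rho(\lambda x)\le\lambda\rho(x),\qquad\psi_p(\lambda n)\le\sqrt\lambda\,\psi_p(n),\qquad n^{1/2-1/p}\le\psi_p(n)\le\sqrt n.\tag{2}$$

Let $Y,Y_1,Y_2,\dots$ be independent real variables with density proportional to $e^{-|y|^a}$, and let $\bar Y_S=K_S^{-1}\sum_{j\in I_S}Y_j$. Define $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where

$$\begin{aligned}\Gamma_1&=\mathbb E\max_{S\in\mathcal S}\frac{|\bar Y_S|}{\epsilon_S},\\ \Gamma_2&=\max_{\emptyset\ne\mathcal T\subseteq\mathcal S}\ \min_{S\in\mathcal T}\frac{\psi_p(\min\{\ln(e|\mathcal T|),K_S\})}{\epsilon_S\sqrt{K_S}},\\ \Gamma_3&=\max_{S\in\mathcal S}\frac{\rho(L/K_S)}{\epsilon_S}.\end{aligned}\tag{3}$$

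The overlaps enter only through $\Gamma_1$, the dimension only through $\Gamma_2$, and the confidence only through $\Gamma_3$. None of the terms involves the game. Theorems 1 and 2 below show that

$$\Gamma\le c\quad\Longrightarrow\quad\text{the radii are $\beta$-valid}\quad\Longrightarrow\quad\Gamma\le C.$$

Multiplying all radii by $\theta$ divides $\Gamma$ by $\theta$, so this determines the valid radii up to a constant factor.

### B. Background on canonical processes

For $v\in\mathbb R^J$ let $X_v=\sum_jv_jY_j$. With $v_S=\mathbf 1_{I_S}/(K_S\epsilon_S)$ we have $X_{v_S}=\bar Y_S/\epsilon_S$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We use four published results.

**(F1)** *Borell's lemma* [12]. If $H$ is a seminorm of a log-concave random vector, such as $(Y_1,\dots,Y_J)$, then $\Pr\{H\ge c\|H\|_2\}\ge1/2$.

**(F2)** *Moments of Rademacher sums* [13]. For $q\ge2$, every $v$ can be written as $v'+v''$ with $|v'|_1+\sqrt q\,|v''|_2\le C\|\sum_jv_j\sigma_j\|_q$. By Jensen's inequality, the right side is at most $C\|X_v\|_q$.

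**(F3)** *Sharpness of chaining* [14, Theorem 1], extending [15]. For finite $V\subset\mathbb R^J$ there are maps $\pi_k:V\to V$ with $|\pi_k(V)|\le2^{2^k}$ and

$$\sum_{k\ge0}\|X_{v-\pi_kv}\|_{2^k}\le C\,\mathbb E\max_{w\in V}|X_w|\qquad\forall v\in V.$$

The hypotheses of [14] are $\|Y\|_{q'}\le C(q'/q)\|Y\|_q$ and $\|Y\|_{Cq}\ge2\|Y\|_q$ for $q'\ge q\ge2$. They hold because $\|Y\|_q\asymp q^{1/a}$. Since $V$ is finite, convergence of the series forces $\pi_kv=v$ for large $k$.

**(F4)** *Optimal matching* [16], see also [18]. The empirical measures of two independent uniform samples of size $n\ge2$ from $[0,1]^2$ have expected Euclidean 1-Wasserstein distance at least $c\sqrt{\ln n/n}$.

**Lemma 1.** Let $W_K=K^{-1}\sum_{j\le K}Y_j$. For $q\ge2$,

$$\|W_K\|_q\le C\rho(q/K),\qquad\Pr\{W_K\ge c\rho(q/K)\}>e^{-q}.$$

The maximum of $m\ge2$ independent copies of $W_K$ has mean at least $c\rho(\ln(em)/K)$.

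*Proof:* The variables $Y$ and $|Y|^a$ are subexponential. For $q\le K$, Bernstein's inequality gives $\|W_K\|_q\le C\sqrt{q/K}$. For $q>K$, it gives $\|W_K\|_q^a\le\|K^{-1}\sum_j|Y_j|^a\|_q\le Cq/K$.

For the tail bound with $q\le2K$, split the summands into $b=\lfloor q/2\rfloor$ blocks of size at least $K/(2b)$. By (F1) and symmetry, each block sum exceeds $c\sqrt{K/b}$ with probability at least $1/4$. Hence $W_K\ge c\sqrt{b/K}$ with probability at least $4^{-b}>e^{-q}$.

For $q>2K$, note that $\Pr\{Y\ge cx^{1/a}\}>e^{-x}$ for all $x\ge2$ if $c$ is small. For large $x$ this follows from $\Pr\{Y\ge y\}\ge ce^{-(y+1)^a}$, and for bounded $x$ from $\Pr\{Y>0\}>e^{-2}$. Apply it to every summand with $x=q/K$.

Finally, for independent symmetric copies $W^1,\dots,W^m$,

$$\mathbb E\max_iW^i=\mathbb E\big(\max_{i\ge2}W^i-W^1\big)_+\ge\tfrac12\,\mathbb E\big(\max_{i\ge2}W^i\big)_+.$$

The tail bound with $q=2+\ln m$ gives the last claim. ∎

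### C. Sufficiency

We first replace an arbitrary value function by two Lipschitz functions that do not depend on the samples. The functions $f_t$ in the proof are the usual dual functions of DR optimization [8], [9], [11]. Their convexity in $t$ lets us avoid concentration over the whole family.

**Lemma 2.** Let $u$ be $\mathbb P$-integrable and $\eta>0$. There are 1-Lipschitz functions $g^1,g^2$ on $\Xi$ such that every empirical measure $\mu$ on $\Xi$ with $(\mathbb P-\mu)g^i\le\eta$ for $i=1,2$ satisfies

$$\sup\{\mathbb Qu:d_W(\mathbb Q,\mu)\le3\eta\}\ge\mathbb Pu.$$

*Proof:* Assume $\mathbb Pu=0$. For $t\ge0$ and $x\in\Xi$ put

$$f_t(x)=\sup_{y\in\Xi}\{tu(y)-\|x-y\|\}.$$

We claim that it suffices to ensure

$$\mu f_t\ge-3\eta\qquad\forall t>0.\tag{4}$$

Let $U(\epsilon)$ be the supremum of $\mathbb Qu$ over finitely supported $\mathbb Q$ with $d_W(\mathbb Q,\mu)\le\epsilon$. This function is concave and nondecreasing, and $U(0)$ is finite. If $U(3\eta)<0$, it has a supergradient $\lambda\ge0$ at $3\eta$. Moving the sample points $x_1,\dots,x_K$ of $\mu$ to arbitrary $y_1,\dots,y_K\in\Xi$ gives

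$$\frac1K\sum_k\big(u(y_k)-\lambda\|x_k-y_k\|\big)\le U(3\eta)-3\eta\lambda.$$

If $\lambda=0$, then $\sup u<0$, contradicting $\mathbb Pu=0$. If $\lambda>0$, then (4) fails at $t=1/\lambda$. This proves the claim.

Each $f_t$ is either 1-Lipschitz or identically $+\infty$. Moreover $f_0=0$, $f_t\ge tu$, and $t\mapsto f_t(x)$ is convex and lower semicontinuous. Thus $\phi(t)=\mathbb Pf_t=\mathbb P(f_t-tu)$ is nonnegative, convex, nondecreasing and, by Fatou's lemma, lower semicontinuous. Let $\tau=\sup\{t:\phi(t)\le\eta\}$.

If $\tau=0$, convexity forces $f_t\equiv+\infty$ for all $t>0$, and (4) holds.

If $\tau=\infty$, then for all $t$,

$$t\,\mathbb P|u|\le\phi(t)+\mathbb P|f_t|\le2\eta+2\,\mathbb E\|\xi\|.$$

So $u=0$ almost surely. Take $g^1=g^2=-\operatorname{dist}(\cdot,\{u=0\})$. Then $\mathbb Pg^1=0$ and $f_t\ge g^1$, which gives (4).

If $0<\tau<\infty$, then $\phi(\tau)\le\eta$. Define

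$$h=\sup_{0\le t\le\tau}\{(t/\tau)f_\tau-f_t\}.$$

This function is 2-Lipschitz and satisfies $0\le h\le f_\tau-\tau u$, so $\mathbb Ph\le\phi(\tau)$. Take $g^1=f_\tau$ and $g^2=-h/2$. The hypothesis gives $\mu f_\tau\ge\phi(\tau)-\eta$ and $\mu h\le\phi(\tau)+2\eta$. Since $\phi(\tau)-\eta\le0$, for $t\le\tau$ we obtain

$$\mu f_t\ge(t/\tau)\mu f_\tau-\mu h\ge-3\eta.$$

If $t>\tau$ and $f_t$ is finite, then $\phi$ is continuous at $\tau$, so $\phi(\tau)=\eta$. Convexity now gives $\mu f_t\ge(t/\tau)\mu f_\tau\ge0$. ∎

Let $\omega(x)=1+\|x\|$. For a class $\mathcal F$ of functions, define the random seminorm

$$Z_{\mathcal F}(v)=\sup_{f\in\mathcal F}\Big|\sum_jv_j\big(f(\xi_j)-\mathbb Pf\big)\Big|.$$

All classes below have countable pointwise dense subclasses, so these suprema are measurable. The next lemma uses the multiscale method of [17], [7] and, in the plane, the Fourier smoothing of [18].

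**Lemma 3.** For each real $n\ge1$ there is a class $\mathcal F_n$ of Borel functions on $\mathbb R^p$ such that:

1. $\omega\in\mathcal F_n$, and $|f|\le2\omega$ for all $f\in\mathcal F_n$;
2. for every 1-Lipschitz $g$ with $g(0)=0$, some $\tilde g\in\mathcal F_n$ satisfies $|g-\tilde g|\le12n^{-1/p}\omega$;
3. $\mathbb EZ_{\mathcal F_n}(v)\le C\psi_p(n)|v|_2$ for all $v$.

*Proof:* The class consists of $\omega$ and the functions $\tilde g$ constructed below. The function $\omega$ contributes at most $C|v|_2$ to item 3, so let $Z$ be the supremum over the $\tilde g$ alone.

*Case $p\ne2$.* Let $D_\ell$ be a $2^{-\ell}$-net of the unit ball with $|D_\ell|\le(3\cdot2^\ell)^p$ and $D_0=\{0\}$. Let $\ell_0$ be the largest $\ell\ge1$ with $3\cdot2^\ell\le n^{1/p}$, or $0$ if there is none. Then $2^{-\ell_0}\le6n^{-1/p}$.

Let $R(x)$ be the least of $1,2,4,\dots$ that is at least $\|x\|$, so that $R\le2\omega$. Let $y_{\ell_0}(x)$ be the point of $D_{\ell_0}$ nearest to $x/R(x)$, and $y_{\ell-1}(x)$ the point of $D_{\ell-1}$ nearest to $y_\ell(x)$, with ties broken by a fixed order. Put

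$$\tilde g=g(Ry_{\ell_0})=\sum_{\ell=1}^{\ell_0}\big[g(Ry_\ell)-g(Ry_{\ell-1})\big].$$

Items 1 and 2 follow. On each cell $Q=\{R=2^i,\ y_\ell=y\}$, the $\ell$-th bracket is a constant of modulus at most $2^{i+1-\ell}$. Also $\mathbb EZ_{\{\mathbf 1_Q\}}(v)\le|v|_2\sqrt{\mathbb P(Q)}$. Summing over $y\in D_\ell$ by Cauchy–Schwarz,

$$\mathbb EZ(v)\le6|v|_2\sum_{i\ge0}2^i\sqrt{\mathbb P\{R=2^i\}}\ \sum_{\ell=1}^{\ell_0}(3\cdot2^\ell)^{p/2-1}.$$

The first sum is at most $C$ by Assumption 1. The second is bounded for $p=1$. For $p\ge3$ it is geometric, with ratio at least $\sqrt2$ and last term at most $n^{1/2-1/p}$.

*Case $p=2$.* By John's theorem, choose coordinates with $|x|_2\le\|x\|\le\sqrt2|x|_2$. Let $\kappa$ be the uniform density on $[0,n^{-1/2}]^2$ and put $\tilde g=g*\kappa$. Items 1 and 2 follow.

On the Sobolev space $H^1(\mathbb R^2)$, the functional $f\mapsto(f*\kappa)(x)$ is represented by an element $\Phi(x)$ with

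$$\|\Phi(x)\|_{H^1}^2=\frac1{4\pi^2}\int\frac{|\hat\kappa(\theta)|^2}{1+|\theta|_2^2}\,d\theta\le\frac{\ln(1+n)}{4\pi}+1.$$

Here we used $|\hat\kappa|\le1$ on $|\theta|_2^2\le n$, and Plancherel's identity with $\int\kappa^2=n$ elsewhere.

The functions $\chi_z(x)=\prod_{i=1}^2(1-|x_i-z_i|)_+$, $z\in\mathbb Z^2$, sum to one, and $\|\chi_zg\|_{H^1}\le C(1+|z|_2)$. With $B_z=z+[-2,2]^2$,

$$\tilde g(x)=\sum_z\big\langle\chi_zg,\ \Phi(x)\mathbf 1_{B_z}(x)\big\rangle_{H^1}.$$

Variances of independent vectors add in a Hilbert space. Therefore

$$\mathbb EZ(v)\le C\sqrt{\ln(en)}\,|v|_2\sum_z(1+|z|_2)\sqrt{\mathbb P(B_z)},$$

and the last sum is at most $C$ by Assumption 1. ∎

**Lemma 4.** If $q\ge\max\{2,\psi_p(n)^2\}$, then $\|Z_{\mathcal F_n}(v)\|_q\le C\|X_v\|_q$ for all $v$. Moreover, for any Borel $f$ with $|f|\le2\omega$ and any $q\ge2$,

$$\|(\hat{\mathbb P}_S-\mathbb P)f\|_q\le C\rho(q/K_S).\tag{5}$$

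*Proof:* Let $Z$ be $Z_{\mathcal F_n}$ or $Z_{\{f\}}$. In both cases $\mathbb EZ(w)\le C\min\{|w|_1,\sqrt q\,|w|_2\}$ for all $w$. By (F2), $\mathbb EZ(v)\le C\|X_v\|_q$.

Write $Z(v)-\mathbb EZ(v)$ as a sum of martingale differences by revealing $\xi_1,\dots,\xi_J$ in turn. Given the past, the $j$-th difference has the form $v_jd(\xi_j)$, where $\mathbb Pd=0$ and $|d(x)-d(x')|\le2\omega(x)+2\omega(x')$. We claim that

$$\mathbb E\varphi(d(\xi))\le\mathbb E\varphi(CY)\quad\text{for every convex }\varphi:\mathbb R\to[0,\infty).\tag{6}$$

Let $\Delta=d(\xi)-d(\xi')$, with $\xi'$ an independent copy. For a large constant $C_1$ and all $t\ge0$,

$$\Pr\{|\Delta|>C_1(1+t)\}\le2Ae^{-(C_1(1+t)/8)^a}\le\Pr\{|Y|>t\}.$$

The even part $\varphi_e$ of $\varphi$ is convex and nondecreasing on $[0,\infty)$. By Jensen's inequality and the symmetry of $\Delta$,

$$\mathbb E\varphi(d(\xi))\le\mathbb E\varphi_e(|\Delta|)\le\mathbb E\varphi_e(C_1(1+|Y|)).$$

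With $b=1+1/\mathbb E|Y|$, the variable $1+|Y|$ is a convex combination, with fixed weights, of $b\,\mathbb E|Y|$ and $b|Y|$. By Jensen's inequality again, the right side is at most $\mathbb E\varphi(C_1bY)$. This proves (6).

Apply (6) conditionally to replace the differences by $Cv_jY_j$ one at a time, starting from the last. This gives $\|Z(v)-\mathbb EZ(v)\|_q\le C\|X_v\|_q$, hence $\|Z(v)\|_q\le C\|X_v\|_q$. Taking $v=\mathbf 1_{I_S}/K_S$ and using Lemma 1 gives (5). ∎

The next lemma is the main step. Like Chevet's inequality [19], it adds the complexity of the sampling weights to that of the functions. Each coalition is assigned its own spatial resolution, which in turn fixes the level at which its chain starts.

**Lemma 5.** For any deterministic 1-Lipschitz functions $(g_S)_{S\in\mathcal S}$ on $\Xi$, with probability at least $1-\beta/2$,

$$|(\hat{\mathbb P}_S-\mathbb P)g_S|\le C\,\Gamma\epsilon_S\qquad\forall S\in\mathcal S.$$

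*Proof:* Extend each $g_S$ to a 1-Lipschitz function on $\mathbb R^p$ and subtract a constant so that $g_S(0)=0$.

*Step 1: resolutions.* Starting from $\mathcal T=\mathcal S$, choose a coalition attaining the inner minimum in $\Gamma_2$, give it the rank $m_S=|\mathcal T|$, remove it, and repeat. The ranks are distinct positive integers. With $n_S=\min\{\ln(em_S),K_S\}$,

$$\psi_p(n_S)/\sqrt{K_S}\le\Gamma_2\epsilon_S.\tag{7}$$

Let $k_S$ be the least integer with $2^{k_S}\ge\max\{\psi_p(n_S)^2,L\}$. For each value $i$ taken by the $k_S$, put $\nu_i=\max\{n_S:k_S=i\}$ and $Z_i=Z_{\mathcal F_{\nu_i}}$. Since $\psi_p(\nu_i)^2\le2^i$, Lemma 4 gives

$$\|Z_i(w)\|_{2^k}\le C_1\|X_w\|_{2^k}\qquad(k\ge i,\ w\in\mathbb R^J).\tag{8}$$

By Lemma 3, $g_S=\tilde g_S+r_S$ with $\tilde g_S\in\mathcal F_{\nu_{k_S}}$ and $|r_S|\le12n_S^{-1/p}\omega$.

*Step 2: the approximations.* Apply (F3) to $V=\{v_S:S\in\mathcal S\}$, and let

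$$V_k=\pi_k(V)\cup\{\pi_{k+1}v-\pi_kv:v\in V\}.$$

There are at most $2k\,2^{3\cdot2^k}\le e^{3\cdot2^k}$ pairs $(i,w)$ with $1\le i\le k$ and $w\in V_k$. By (8) and Markov's inequality, outside an event of probability

$$\sum_{k:\,2^k\ge L}e^{3\cdot2^k}e^{-5\cdot2^k}\le2\beta^2\le\beta/5,$$

we have $Z_i(w)\le e^5C_1\|X_w\|_{2^k}$ for every $Z_i$, every $k\ge i$ and every $w\in V_k$. In that case, writing $v_S=\pi_{k_S}v_S+\sum_{k\ge k_S}(\pi_{k+1}v_S-\pi_kv_S)$ gives

$$Z_{k_S}(v_S)\le C\|X_{v_S}\|_{2^{k_S}}+C\sum_{k\ge0}\|X_{v_S-\pi_kv_S}\|_{2^k}\le C\frac{\rho(2^{k_S}/K_S)}{\epsilon_S}+C\Gamma_1.$$

Now $2^{k_S}\le2\max\{\psi_p(n_S)^2,L\}$ and $\psi_p(n_S)^2\le K_S$. By (2) and (7), the right side is at most $C\Gamma$. Hence, for all $S$,

$$|(\hat{\mathbb P}_S-\mathbb P)\tilde g_S|+|(\hat{\mathbb P}_S-\mathbb P)\omega|\le C\Gamma\epsilon_S.\tag{9}$$

*Step 3: the remainders.* If $n_S=K_S$, then $K_S^{-1/p}\le\Gamma_2\epsilon_S$ by (2) and (7). So (9) implies

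$$|(\hat{\mathbb P}_S-\mathbb P)r_S|\le12K_S^{-1/p}\big(2\mathbb P\omega+|(\hat{\mathbb P}_S-\mathbb P)\omega|\big)\le C\Gamma\epsilon_S.$$

Otherwise $n_S=\ln(em_S)<K_S$. Apply (5) to $n_S^{1/p}r_S/6$ with $q=2n_S+L$. Outside an event of probability $e^{-q}=\beta/(em_S)^2$,

$$|(\hat{\mathbb P}_S-\mathbb P)r_S|\le Cn_S^{-1/p}\big(\sqrt{n_S/K_S}+\rho(L/K_S)\big)\le C\Gamma\epsilon_S,$$

again by (2) and (7). These exceptional probabilities sum to less than $\beta/4$, and $\beta/5+\beta/4<\beta/2$. ∎

**Theorem 1** *(Sufficiency).* There is $c=c(a,A)>0$ such that, for every sharing pattern and every $\beta\in(0,1/10]$, radii with $\Gamma\le c$ are $\beta$-valid.

*Proof:* Apply Lemma 2 to each $u_S$ with $\eta=\epsilon_S/3$. This gives two deterministic families $(g_S^1)$ and $(g_S^2)$. Apply Lemma 5 to each family. If $c$ is small, then with probability at least $1-\beta$ we have $(\mathbb P-\hat{\mathbb P}_S)g_S^i\le\epsilon_S/3$ for all $S$ and $i$. On this event $\hat u_S\ge\mathbb Pu_S$ for all $S$, so $C_{\rm DR}\subseteq C_{\rm E}$. ∎

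**Remark 1.** Suppose also that each $u_S$ is $\lambda_S$-Lipschitz. Then $\hat u_S\le\hat{\mathbb P}_Su_S+\lambda_S\epsilon_S$. If $\Gamma\le c$, Lemma 5 shows that, with probability at least $1-\beta/2$, the DR core contains every $x$ with $x(\mathcal N)=u_{\mathcal N}$ and $x(S)\ge\mathbb Pu_S+2\lambda_S\epsilon_S$ for all $S$. Smaller radii therefore reduce the margin needed for a nonempty DR core.

## IV. Necessity of the criterion

### A. Games in which every coalition matters

An underestimated value need not destroy the inclusion of cores, since the constraint may be redundant or the DR core empty. We exclude both possibilities by perturbing a strictly convex game, in whose core every coalition defines a facet [20].

**Lemma 6.** Let $\mathbb P$ have compact support $\Xi$, and let $(g_S)$ be 1-Lipschitz on $\Xi$. There is a game with distribution $\mathbb P$ and 1-Lipschitz value functions whose DR core is nonempty for every sample, and for which $C_{\rm DR}\not\subseteq C_{\rm E}$ whenever $(\mathbb P-\hat{\mathbb P}_S)g_S>\epsilon_S$ for some $S$.

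*Proof:* Let $R>0$ bound the diameter of $\Xi$, and put $b_S=|S|(N-|S|)$. Define

$$u_{\mathcal N}=0,\qquad u_S=g_S-\mathbb Pg_S-2Rb_S.$$

Then $\hat u_S=-2Rb_S+\delta_S$, where $|\delta_S|\le R$ and $\delta_S\le(\hat{\mathbb P}_S-\mathbb P)g_S+\epsilon_S$. In particular, $0\in C_{\rm DR}$ always.

Suppose $\delta_S<0$ and let $s=|S|$. Set $y_i=s-N$ for $i\in S$ and $y_i=s$ otherwise. Then $y(\mathcal N)=0$, $y(S)=-b_S$, and $|y(T)|\le b_S$ for all $T$. With $\alpha=|T\cap S|$ and $\gamma=|T\setminus S|$,

$$y(T)+b_T=\alpha(s-\alpha)+\gamma(N-s-\gamma)+2\gamma(s-\alpha),$$

which is at least $1$ unless $T\in\{\emptyset,S,\mathcal N\}$. Let $x=(2R-\delta_S/b_S)y$. Then $x(\mathcal N)=0$ and $x(S)=\hat u_S<\mathbb Pu_S$. For every other $T\in\mathcal S$,

$$x(T)\ge2R(1-b_T)-R\ge\hat u_T.$$

Thus $x\in C_{\rm DR}\setminus C_{\rm E}$. ∎

### B. The lower bound

**Lemma 7.** There are absolute constants $c_*>0$ and $C_*\ge2$ with the following property. If $n$ is an integer with $\psi_p(n)\ge C_*$, there are a finitely supported distribution $\mathbb P$ on the unit ball and a set $F$ of at most $2^n$ 1-Lipschitz functions such that, for every $K\ge n$, the empirical measure $\mu_K$ of $K$ samples satisfies

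$$\Pr\Big\{\max_{f\in F}(\mathbb P-\mu_K)f\ge c_*\psi_p(n)/\sqrt K\Big\}\ge\tfrac12.$$

*Proof:* Necessarily $p\ge2$. Let $\mathcal L$ be the 1-Lipschitz functions on the unit ball with $|f|\le1$. We first find distinct points $z_1,\dots,z_n$ in the ball with

$$\mathbb E\max_{f\in\mathcal L}\sum_i\sigma_if(z_i)\ge c_1\sqrt n\,\psi_p(n),\tag{10}$$

where $c_1$ is absolute. For $p\ge3$, a volume comparison gives $n$ points at mutual distance at least $n^{-1/p}$. The values $f(z_i)=\sigma_in^{-1/p}/2$ extend to a member of $\mathcal L$, proving (10).

For $p=2$, use the coordinates of Lemma 3, in which the ball contains $[0,1/2]^2$. Draw $z_i,z_i'$ independently and uniformly from this square. By (F4), Kantorovich–Rubinstein duality and symmetrization,

$$c\sqrt{n\ln n}\le\mathbb E\max_{f\in\mathcal L}\sum_i\big(f(z_i)-f(z_i')\big)\le2\,\mathbb E\max_{f\in\mathcal L}\sum_i\sigma_if(z_i).$$

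So some realization satisfies (10).

Let $\mathbb P$ be uniform on these points. For each sign vector $\sigma$ choose a maximizer $f_\sigma$ in (10), with $f_{-\sigma}=-f_\sigma$, and let $F=\{f_\sigma\}$. Put

$$G=\max_{f\in F}(\mathbb P-\mu_K)f,\qquad R_i=\sum_{j\le K}\sigma_j\mathbf 1\{\xi_j=z_i\}.$$

Since $F$ is symmetric and $|\mathbb Pf|\le1$, the symmetrization inequality gives

$$2K\,\mathbb EG+\sqrt K\ge\mathbb E\max_{f\in F}\sum_iR_if(z_i).$$

The law of $(R_i)$ is invariant under changing the sign of any coordinate. Also $\mathbb ER_i^2=K/n$ and $\mathbb ER_i^4\le4(K/n)^2$, so Hölder's inequality gives $\mathbb E|R_i|\ge\frac12\sqrt{K/n}$. By Jensen's inequality in the variables $|R_i|$ and (10), the right side above is at least $\frac12c_1\sqrt K\,\psi_p(n)$.

Changing one sample changes $G$ by at most $2/K$, so $\operatorname{Var}G\le1/K$ by the Efron–Stein inequality. Chebyshev's inequality then gives $G\ge(c_1\psi_p(n)/4-2)/\sqrt K$ with probability at least $1/2$. Take $c_*=c_1/8$ and $C_*=\max\{2,16/c_1\}$. ∎

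**Theorem 2** *(Necessity).* There is $C=C(a,A)$ such that, for every sharing pattern and every $\beta\in(0,1/10]$, all $\beta$-valid radii satisfy $\Gamma\le C$. This remains true if validity is required only for games with compact support, 1-Lipschitz value functions and a DR core that is nonempty for every sample.

*Proof:* By Lemma 6, for every compactly supported $\mathbb P$ satisfying Assumption 1 and all 1-Lipschitz $(g_S)$,

$$\Pr\{\exists S:(\mathbb P-\hat{\mathbb P}_S)g_S>\epsilon_S\}\le\beta.\tag{11}$$

Fix $c_0=c_0(a,A)>0$ with $e^{c_0^a}\le A$ and $\mathbb Ee^{|c_0Y|^a}\le A$.

*Step 1: $\Gamma_1$ and $\Gamma_3$.* Let $z$ be a unit vector. Let $\xi$ be $c_0z$ times the clipping of $Y$ to $[-R,R]$, and put $g_S(tz)=-t$. Letting $R\to\infty$ in (11) gives

$$\Pr\{c_0\max_SX_{v_S}>1\}\le\beta.$$

By (F1) and symmetry, $\max_SX_{v_S}\ge c\Gamma_1$ with probability at least $1/4>\beta$. By Lemma 1 with $q=L$, $\max_SX_{v_S}\ge c\Gamma_3$ with probability greater than $\beta$. Hence $\Gamma_1,\Gamma_3\le C$.

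*Step 2: a common resolution.* Let $\mathcal T$ attain the maximum in $\Gamma_2$, and put $m=|\mathcal T|$ and $n_S=\min\{\ln(em),K_S\}$. Then

$$\Gamma_2\epsilon_S\sqrt{K_S}\le\psi_p(n_S)\qquad\forall S\in\mathcal T.\tag{12}$$

The integers $\lfloor n_S\rfloor$ take at most $\ln(em)\le2\sqrt m$ values. They therefore have a common value $n'$ on a subfamily $\mathcal T'$ of size $m'\ge\sqrt m/2$.

If $\psi_p(n')\le2C_*$, then (12) and $K_S^{-1/2}\le\rho(L/K_S)$ give $\Gamma_2\le C\Gamma_3$, and we are done. Otherwise $n'>16$ by (2). Put $n=\lfloor n'/2\rfloor$. For $S\in\mathcal T'$ we have $n\le K_S$ and $n_S\le4n$, so

$$\psi_p(n)\ge\psi_p(n_S)/2\ge C_*.$$

Moreover $m'\ge\frac12e^{(n'-1)/2}\ge2^{n'/2}\ge2^n$.

*Step 3: assigning functions to coalitions.* Take $\mathbb P$ and $F$ from Lemma 7. Let $B$ count the coalitions in $\mathcal T'$ whose samples satisfy the event in that lemma. Whatever the overlaps, $\mathbb EB\ge m'/2$.

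Choose the $g_S$ uniformly from $F$, independently of each other and of the samples. Since $|F|\le m'$, the event

$$\exists S\in\mathcal T':\quad(\mathbb P-\hat{\mathbb P}_S)g_S\ge c_*\psi_p(n)/\sqrt{K_S}$$

has probability at least

$$\mathbb E\big[1-e^{-B/m'}\big]\ge(1-e^{-1})\,\mathbb EB/m'>0.3.$$

The same bound therefore holds for some deterministic choice of $(g_S)$. Dilate $\mathbb P$ by $c_0$, so that Assumption 1 holds, and replace $g_S$ with $c_0g_S(\cdot/c_0)$. By (11), some $S\in\mathcal T'$ must have $\epsilon_S\ge c_0c_*\psi_p(n)/\sqrt{K_S}$. With (12), this gives $\Gamma_2\le2/(c_0c_*)$. ∎

## V. Optimal radii for three sampling schemes

We use the following consequence of Markov's inequality. If $q_i\ge2$, $\|U_i\|_{q_i}\le1$ and $\sum_ie^{-q_i}\le1$, then $\Pr\{\max_i|U_i|>et\}\le t^{-2}$ for $t\ge1$. Hence

$$\mathbb E\max_i|U_i|\le2e.\tag{13}$$

### A. Independent and common samples

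We first record the direct counterpart of (1), with the dimension removed from both the exponent and the constants.

**Corollary 1.** If the sets $I_S$ are disjoint, then for every game and all radii, $C_{\rm DR}\subseteq C_{\rm E}$ with probability at least $\prod_S(1-\beta_S)$, where

$$\beta_S=\min\{1,e^{2-t_S}\},\qquad t_S=\begin{cases}cK_S\epsilon_S^2,&\epsilon_S\le1,\\ cK_S\epsilon_S^a,&\epsilon_S>1.\end{cases}$$

*Proof:* We may assume $t_S\ge2$ for all $S$. We have $\rho(t_S/K_S)\le c^{1/\max\{a,2\}}\epsilon_S$. Take the two functions of Lemma 2 with $\eta=\epsilon_S/3$, extended and normalized to vanish at $0$. For small $c$, (5) and Markov's inequality show that each violates its condition with probability at most $e^{-t_S}$. These events are independent across coalitions. ∎

**Corollary 2.** Let $K_S=K$ for all $S$, and let $\epsilon^\star$ be the infimum of the $\beta$-valid common radii. If the sets $I_S$ are disjoint, then

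$$\epsilon^\star\asymp\rho\Big(\frac{N+L}K\Big).$$

If they all coincide, then

$$\epsilon^\star\asymp\frac{\psi_p(\min\{N,K\})}{\sqrt K}+\rho\Big(\frac LK\Big).$$

*Proof:* By Theorems 1 and 2, $\epsilon^\star$ is comparable to $\Gamma$ evaluated at unit radii. Since $\ln(e|\mathcal S|)\asymp N$, we have $\Gamma_2\asymp\psi_p(\min\{N,K\})/\sqrt K$, which lies between $K^{-1/2}$ and $\rho(N/K)$. Also $\Gamma_3=\rho(L/K)$. For disjoint samples, $\Gamma_1\asymp\rho(N/K)$ by Lemma 1 and (13). For a common sample, $\Gamma_1\le CK^{-1/2}$. ∎

**Remark 2.** For a common sample and Lipschitz value functions on a compact set, the entropy integral in [11] can also be bounded by a multiple of $\psi_p(N)$ when $p\ne2$, and of $\ln(eN)$ when $p=2$. The resulting sufficient radius has game-dependent constants and applies beyond a game-dependent sample size. Corollary 2 has neither restriction, needs no continuity, and includes the converse.

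### B. Agent-level sampling

Suppose that each agent draws $K$ samples and each coalition uses those of its members, so $K_S=|S|K$. Theorems 1 and 2 also cover unequal numbers of samples, but equal numbers give a closed form. For $1\le s<N$ put $r=\min\{s,N-s\}$, $h_r=\ln(eN/r)$ and

$$\epsilon_s^\star=\frac rs\,\rho\Big(\frac{h_r}K\Big)+\frac{\psi_p(\min\{rh_r,sK\})}{\sqrt{sK}}+\rho\Big(\frac L{sK}\Big).\tag{14}$$

**Corollary 3.** Under agent-level sampling, the radii $\epsilon_S=C\epsilon_{|S|}^\star$ are $\beta$-valid. Conversely, all $\beta$-valid radii satisfy $\max_{|S|=s}\epsilon_S\ge c\,\epsilon_s^\star$ for every $s$.

*Proof:* For sufficiency, we show that $\Gamma\le C$ at the radii $\epsilon^\star_{|S|}$. Clearly $\Gamma_3\le1$. In any family $\mathcal T$, choose a coalition with the largest $r$. Then $|\mathcal T|\le2e^{rh_r}$, so $\ln(e|\mathcal T|)\le2rh_r$. Hence $\Gamma_2\le\sqrt2$.

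Lemma 1 and (13), with $q_T=2|T|h_{|T|}$, give

$$\mathbb E\max_{1\le|T|\le N/2}\frac{|\bar Y_T|}{\rho(h_{|T|}/K)}\le C.$$

For $s=|S|>N/2$, let $\bar Y_{\mathcal N}$ be the average over the whole pool and use

$$\bar Y_S=\frac Ns\bar Y_{\mathcal N}-\frac rs\bar Y_{\mathcal N\setminus S}.\tag{15}$$

Since $\mathbb E|\bar Y_{\mathcal N}|\le C/\sqrt{NK}\le C\min_s\epsilon_s^\star$, we obtain $\Gamma_1\le C$. Theorem 1 applies after rescaling.

For necessity, restrict the maxima in (3) to coalitions of size $s$ and use Theorem 2. The bound on $\Gamma_3$ gives the third term of (14). The bound on $\Gamma_2$ gives the second, because $\ln\binom Ns\ge r\ln(N/r)\ge crh_r$.

For the first term, form $r$ disjoint groups of $\lfloor N/r\rfloor\ge2$ agents, and select from each group the agent with the largest $\bar Y_{\{i\}}$. By Lemma 1,

$$\mathbb E\max_{|T|=r}\bar Y_T\ge c\rho(h_r/K).$$

This settles $s\le N/2$. For $s>N/2$, (15) and symmetry give $\mathbb E\max_{|S|=s}\bar Y_S=(r/s)\,\mathbb E\max_{|T|=r}\bar Y_T$. ∎

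### C. Examples

Fix $p=4$ and $\beta$, and let $N$ grow. With a common sample of size $K=N^2$, the bound of [1, Corollary 1] asks for a radius of order $N^{-1/4}$. Placing $\mathbb P$ in the common ball by [7] gives $N^{-1/2}$, and so does a dimension-free estimate followed by a union bound. By Corollary 2, the optimal order is $N^{-3/4}$.

Under agent-level sampling, consider the coalitions that omit $\lfloor\sqrt N\rfloor$ agents. A dimension-free union bound over these coalitions alone asks for a radius of order $(\sqrt N\ln N)^{1/2}/\sqrt{NK}$. By Corollary 3, the optimal order is $(\sqrt N\ln N)^{1/4}/\sqrt{NK}$.

## VI. Conclusion

For every sharing pattern, the quantity $\Gamma$ determines up to a constant factor the Wasserstein radii that place the DR core inside the expected value core with a given confidence. It yields optimal radii for independent, common and agent-level sampling. Optimality here refers to the radii of the DR core, in the worst case over games satisfying Assumption 1. A particular game may admit smaller radii, and we have not optimized the constants.
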